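\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ein}{e_{\mathrm{in}}}
\newcommand{\eout}{e_{\mathrm{out}}}

\title{A Short Proof of Generalization for Gradient Descent\\ on Over-parameterized Deep ReLU Networks}
\author{Claude}
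\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cao and Gu proved that gradient descent trains a wide deep ReLU network to small test error when the data are separable by random ReLU features or by the conjugate kernel. Their proof and its later refinements rest on a long layer-by-layer analysis of perturbed random networks. We give a short proof that uses only textbook inequalities. We write the forward and backward passes as two triangular linear systems and control both with one identity. The perceptron argument then handles optimization, and the Rademacher bound for linear predictors handles generalization. The result is stronger than the original: test error $\epsilon$ is reached with $\tilde O(\epsilon^{-2})$ examples, at any width above a threshold that is polylogarithmic in $1/\epsilon$ and independent of the sample size.
\end{abstract}

\section{Introduction}\label{sec:intro}

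A network with far more parameters than examples can fit its training set in many ways, and not all of them predict well. An explanation of its success must therefore involve the training algorithm. \citet{cao2020} gave such an explanation for deep ReLU networks. Under either of two separability assumptions, they showed that gradient descent (GD) from Gaussian initialization reaches test error $\epsilon$ once the width is $\tilde\Omega(\epsilon^{-14})$ and the sample size is $\tilde\Omega(\epsilon^{-4})$.

The hard part is to show that near initialization the network is almost linear in its weights, although its ReLU gates can switch, and to do so without losing a constant factor per layer. Cao and Gu obtain this from a six-part perturbation lemma quoted from \citet{zou2020}. The shortest later route that we know is that of \citet{chen2021}, who extended the two-layer analysis of \citet{ji2020} and reduced the width to polylogarithmic. Their optimization argument is brief, but they import almost linearity from \citet{cao2019}, who in turn rely on the theory in Sections 7 and 8 of \citet{allen2019}. That theory has separate arguments for the perturbed forward pass, the perturbed products of layers and the perturbed backward pass. The first is an induction over layers that tracks an $\ell_2$ error, an $\ell_\infty$ error and the number of switched gates together. This leaves the following question:
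\begin{center}
\emph{Can the whole theorem, almost linearity included, be proved in a few pages?}
\end{center}

\subsection{Main Results and Contributions}

We prove the following from first principles. It contains Theorem 1.1 of \citet{cao2020}.

\begin{theorem}[Informal version of Corollaries~\ref{cor:rf} and~\ref{cor:ck}]
Suppose the data are separable by random ReLU features or by the conjugate kernel. If each hidden layer has at least $\mathrm{polylog}(1/\epsilon)$ units and $n=\tilde\Omega(\epsilon^{-2})$, then with high probability GD finds a deep ReLU network with test error at most $\epsilon$ in $\tilde O(\epsilon^{-1})$ steps.
\end{theorem}

\noindent\textbf{Contributions.} The proof is simpler in two ways.
\begin{itemize}
\item The perturbation theory is replaced by the single identity \eqref{eq:identity}. It controls the forward pass, and its transposed version controls the backward pass. Applied to the \emph{first} $s$ gates that switch, it shows that there cannot be $s$ of them. The perturbed network needs no induction over layers, no $\ell_\infty$ estimate and no bound on products of perturbed matrices.
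\item GD is analyzed by the two inequalities of the perceptron proof. We need no semi-smoothness lemma, descent lemma or comparison network. We also never construct a separating direction at finite width, so one argument covers both data assumptions.
\end{itemize}
We quote no result about neural networks. The outside tools are the Bernstein, Hoeffding and Chernoff inequalities, nets of the sphere, the norm of a Gaussian matrix, one Gaussian integral and the basic Rademacher bound.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, regarding a matrix or a tuple of matrices as one long vector, and $\|\cdot\|_2$ for the spectral norm. The restriction of a vector $z$ to an index set $J$ is $z_J$. The letters $C,c$ denote positive constants that may change from line to line. Constants depend only on the width ratio in Assumption~\ref{as:basic}. The symbols $\tilde O,\tilde\Omega$ hide powers of the logarithms of $1/\epsilon$, $1/\delta$ and the inverse margin.

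\section{Additional Related Work}

\noindent\textbf{Random networks near initialization.} Our probabilistic ingredients are known in substance, and we reprove them in the form we need. Bounds for products of layers on sparse vectors, and the use of anti-concentration to count switched gates, are central to \citet{allen2019} and \citet{zou2020}. The former also bound the full norm of a product by splitting coordinates into groups. Concentration of the conjugate kernel is due to \citet{daniely2016}. Averaging the last-layer gradient over its units is taken from \citet{cao2020}.

\noindent\textbf{Networks as triangular systems.} Path sums and block triangular descriptions of a network appear in \citet{balduzzi2016} and \citet{elghaoui2021}, and \citet{boughammoura2026} writes backpropagation as a nilpotent linear system. Algebraically, \eqref{eq:identity} is the resolvent identity. We have not seen it used to count switched gates.

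\noindent\textbf{Perceptron arguments.} Our optimization step follows \citet{novikoff1962}. Versions of his argument were applied to two-layer networks by \citet{brutzkus2018} and \citet{ji2020}, and to large step sizes by \citet{wu2024}. That a constant linearization error suffices for optimization was observed by \citet{chen2021}. The fact that a bounded shift changes the logistic loss by a bounded factor is exploited by \citet{ji2021}.

\noindent\textbf{Sharper rates.} \citet{li2025} obtain a rate of order $1/n$ for classification, and \citet{zhou2026} obtain minimax rates for regression. Both refine the layer-by-layer estimates and need a width polynomial in $n$ and the input dimension. We do not pursue these rates. Our powers of the depth are also much larger than those of \citet{chen2021} and \citet{li2025}.

\section{Problem Setup and Training Algorithm}

The setting is that of \citet{cao2020}. The sample $S=\{(x_i,y_i)\}_{i=1}^n$ is drawn i.i.d.\ from a distribution $\cD$ on $\RR^d\times\{\pm1\}$. Let $\sigma(z)=\max\{z,0\}$, $m_0=d$ and $W_l\in\RR^{m_{l-1}\times m_l}$. The network computes
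\[
x^{[0]}=x,\qquad x^{[l]}=\sigma(W_l^\top x^{[l-1]})\quad(1\le l\le L),\qquad f_W(x)=v^\top x^{[L]},
\]
where $v\in\{\pm1\}^{m_L}$ is fixed and $\sum_jv_j=0$. The training loss is $L_S(W)=\frac1n\sum_i\ell(y_if_W(x_i))$ with $\ell(z)=\log(1+e^{-z})$.

\subsection{Gradient Descent with Gaussian Initialization}
The entries of $W_l^{(0)}$ are independent $N(0,2/m_l)$ variables. All $L$ matrices are trained:
\[
W^{(k+1)}=W^{(k)}-\eta\nabla L_S(W^{(k)}).
\]
Gradients are computed by backpropagation with $\sigma'(z)=\mathbf 1\{z>0\}$. We call this number the \emph{gate} of a unit.

\section{Main Theory}

\begin{assumption}\label{as:basic}
Inputs are unit vectors, and $M/m=O(1)$, where $M$ and $m$ are the largest and smallest of $m_1,\dots,m_L$.
\end{assumption}

This assumption is in force throughout.

\begin{definition}
Let $a(z)=-\ell'(z)=1/(1+e^z)$. The \emph{surrogate error} is $\cE_S(W)=\frac1n\sum_ia(y_if_W(x_i))$.
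\end{definition}

\begin{definition}
The conjugate kernels are $\kappa^{(0)}(x,x')=\la x,x'\ra$ and $\kappa^{(l+1)}(x,x')=\EE[\sigma(U(x))\sigma(U(x'))]$, where $U$ is a centered Gaussian process with covariance $\kappa^{(l)}$. Put $\bar\kappa=2^{L-1}\kappa^{(L-1)}$, so that $\bar\kappa(x,x)=1$. The sample \emph{has margin $\gamma$} if
\begin{equation}\label{eq:margin}
\sum_{i,j}\mu_i\mu_jy_iy_j\,\bar\kappa(x_i,x_j)\ge\gamma^2\Big(\sum_i\mu_i\Big)^2\qquad\text{for all }\mu_1,\dots,\mu_n\ge0 .
\end{equation}
\end{definition}

\subsection{Optimization and Generalization under a Margin Condition}

\begin{theorem}\label{thm:main}
There are constants $C_1,C_2$ with the following property. Let $\gamma\in(0,1]$ and $\epsilon,\delta\in(0,1)$, set
\[
R=(2L)^{C_1}\gamma^{-1}\Big[\log\frac{e}{\gamma\epsilon}+\sqrt{\log(1/\delta)}\Big],
\]
and suppose that
\[
m\ge(2L)^{C_2}R^8\log^3R,\qquad n\ge(2L)^{C_2}R^2\epsilon^{-2},\qquad 0<\eta\le1/m_L .
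\]
Then the following holds with probability at least $1-\delta$ over the sample and the initialization. If the sample has margin $\gamma$, GD reaches $\cE_S(W^{(k)})\le\epsilon/20$ within $200R/(\gamma\epsilon\eta m_L)$ steps, and the first such iterate satisfies
\[
\PP_{(x,y)\sim\cD}\big[yf_{W^{(k)}}(x)>0\big]\ge1-\epsilon .
\]
\end{theorem}

\subsection{Error Bounds under Specific Data Distribution Assumptions}

We now recover the two corollaries in Section 4.2 of \citet{cao2020}, which are the formal version of their main theorem. We keep their assumptions and step sizes. Below, $c_\eta\in(0,1]$ is any constant.

\begin{assumption}[Random ReLU features]\label{as:rf}
There are $\gamma_0>0$ and $\chi:\RR^d\to[-1,1]$ such that $y_i\,\EE_{u\sim N(0,I)}[\chi(u)\sigma(u^\top x_i)]\ge\gamma_0$ for all $i$.
\end{assumption}

\begin{corollary}\label{cor:rf}
Let $L\ge2$ and let Assumption~\ref{as:rf} hold. There are
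\[
m^*=\tilde O\big(\poly(L)\,16^L\gamma_0^{-8}\big),\qquad n^*=\tilde O\big(\poly(L)\,2^L\gamma_0^{-2}\big)\,\epsilon^{-2}
\]
such that for all $m\ge m^*$ and $n\ge n^*$, with probability at least $1-\delta$, GD with $\eta=c_\eta4^{-L}L^{-3}\gamma_0^2/m_L$ reaches test error at most $\epsilon$ within $\tilde O(\poly(L)\,8^L\gamma_0^{-4})\,\epsilon^{-1}$ steps.
\end{corollary}

\begin{remark}
The condition $L\ge2$ is implicit in the original proof, which separates the data at hidden layer $L-1$. It cannot be dropped. Take $L=1$, $y\equiv1$ and $x$ uniform on the standard basis, so that Assumption~\ref{as:rf} holds with $\chi\equiv1$ and $\gamma_0=(2\pi)^{-1/2}$. On unseen basis vectors every iterate returns the initial outputs, which are independent and symmetric. Hence the test error is at least $1/2-o(1)$, in probability, as $d\to\infty$ with $m,n$ fixed.
\end{remark}

\begin{assumption}[Conjugate kernel]\label{as:ck}
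There are $\gamma_0>0$ and a function $f^*$ in the unit ball of the reproducing kernel Hilbert space of $\kappa^{(L-1)}$ such that $y_if^*(x_i)\ge\gamma_0$ for all $i$.
\end{assumption}

\begin{corollary}\label{cor:ck}
Let Assumption~\ref{as:ck} hold. There are $m^*=\tilde O(\gamma_0^{-8})$ and $n^*=\tilde O(\gamma_0^{-2})\,\epsilon^{-2}$ such that for all $m\ge m^*$ and $n\ge n^*$, with probability at least $1-\delta$, GD with $\eta=c_\eta L^{-3}\gamma_0^2/m_L$ reaches test error at most $\epsilon$ within $\tilde O(\gamma_0^{-4})\,\epsilon^{-1}$ steps.
\end{corollary}

\begin{remark}
The depth disappears from Corollary~\ref{cor:ck} only because $\kappa^{(L-1)}(x,x)=2^{1-L}$ forces $\gamma_0$ to be exponentially small. Our proof does not rely on this. If Assumption~\ref{as:ck} is made for the normalized kernel $\bar\kappa$, Theorem~\ref{thm:main} still gives bounds polynomial in $L$ and $1/\gamma_0$.
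\end{remark}

\begin{remark}
Our $n^*$ is linear in $\log(1/\delta)$, and our $m^*$ contains $\log^4(1/\delta)$ up to iterated logarithms. \citet{cao2020} display one factor $\log(1/\delta)$ and leave the others inside $\tilde O$. Their radius $\tau$ contains $\sqrt{\log(n/\delta)}$, so their error term $\sqrt m\,\tau^{4/3}$ requires the same fourth power.
\end{remark}

\section{Proof of the Main Theory}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We use the coordinates $\theta=\sqrt{m_L}\,(W-W^{(0)})$. Write $f_\theta$ for $f_W$, and $g_\theta(x)=m_L^{-1/2}\nabla_Wf_W(x)$ for its gradient in $\theta$. Multiplying the last matrix of $g_0(x)$ by the unit vector $v/\sqrt{m_L}$ gives
\[
\psi(x)=\omega(x)\,x^{[L-1]},
\]
where $\omega(x)$ is the fraction of open gates in layer $L$ and both factors are taken at initialization. Thus $\psi(x)$ is the image of $g_0(x)$ under a fixed linear map of norm one.

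We need two lemmas, both about \emph{fixed} inputs. The first is routine concentration.

\begin{lemma}\label{lem:init}
Fix unit vectors $x,x'$, and let $\xi\in(0,1]$ and $t>0$. At initialization:
\begin{enumerate}[label=(\roman*)]
\item With probability at least $1-CLe^{-cm\xi^2/L^2}$, we have $1/2\le\|x^{[l]}\|\le2$ for all $l$, and $|4\la\psi(x),\psi(x')\ra-\bar\kappa(x,x')|\le\xi$.
\item $\PP\big[|f_0(x)|>t\text{ and }\|x^{[L-1]}\|\le2\big]\le2e^{-ct^2}$.
\item There is a random variable $Z(x)\ge1$ with $\EE Z(x)^2\le C^L$ such that $\|g_\theta(x)\|\le Z(x)$ whenever $\|\theta\|\le\sqrt{m_L}$.
\end{enumerate}
\end{lemma}

The second is almost linearity.

\begin{lemma}\label{lem:linear}
There is $\Lambda=(2L)^{C}$ such that the following holds for each unit vector $x$ and each $R\ge2$. If $m\ge\Lambda R^8\log^3R$, then with probability at least $1-e^{-R^2}$,
\begin{equation}\label{eq:linear}
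\|g_0(x)\|\le\Lambda,\qquad\|g_\theta(x)-g_0(x)\|\le1/R,\qquad|f_\theta(x)-f_0(x)-\la g_0(x),\theta\ra|\le1
\end{equation}
for all $\|\theta\|\le R$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $B=\gamma R/25$, $\epsilon_0=\epsilon/40$, $\nu=(\epsilon_0/R)^2$ and $\bar\eta=\eta m_L\le1$. Taking $C_1$ large makes $B$ exceed any prescribed multiple of $\Lambda^2+L+\log(e/(\gamma\epsilon))+\sqrt{\log(1/\delta)}$. In particular, $B\ge(\Lambda+4)^2$ and $e^{-B}\le\nu$.

\smallskip\noindent\textbf{Step 1: almost all inputs are good.}
Call $x$ \emph{good} if $|f_0(x)|\le B$ and \eqref{eq:linear} holds for all $\|\theta\|\le R$. Call a pair $(x,x')$ good if both inputs are good and $|4\la\psi(x),\psi(x')\ra-\bar\kappa(x,x')|\le\gamma^2/2$. These notions depend only on the initialization. By the two lemmas, a fixed pair is bad with probability at most $Ce^{-cB^2}$. Given the sample, Cauchy--Schwarz therefore yields
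\[
\EE\Big[\frac1{n^2}\sum_{(x_i,x_j)\text{ bad}}Z(x_i)\Big]\le C^Le^{-cB^2}\le\frac{\delta}{2}e^{-B}\le\frac{\delta\nu}2 .
\]
By Markov's inequality the bracket is at most $\nu$ with probability at least $1-\delta/2$, and we work on this event. Since $Z\ge1$, the fraction of bad pairs is at most $\nu$. Since a bad input makes all its pairs bad, $\frac1n\sum_{x_i\text{ bad}}Z(x_i)\le\nu$, and the fraction of bad inputs is also at most $\nu$.

\smallskip\noindent\textbf{Step 2: the perceptron argument.}
Let $k\ge1$, and suppose that $\|\theta_t\|\le R$ and $\cE_S(W^{(t)})>2\epsilon_0$ for all $t<k$. We claim that
\begin{equation}\label{eq:claim}
\|\theta_k\|\le R\qquad\text{and}\qquad k\le5R/(\gamma\epsilon_0\bar\eta).
\end{equation}
Let $z_{t,i}=y_if_{\theta_t}(x_i)$. Set $a_{t,i}=a(z_{t,i})$ if $x_i$ is good and $a_{t,i}=0$ otherwise. For $t<k$ we have $\cE_t:=\frac1n\sum_ia_{t,i}\ge2\epsilon_0-\nu\ge\epsilon_0$. By \eqref{eq:linear} and Step 1, the update is
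\begin{equation}\label{eq:update}
\theta_{t+1}-\theta_t=\bar\eta\Big(\frac1n\sum_ia_{t,i}\,y_i\,g_0(x_i)+\zeta_t\Big),\qquad\|\zeta_t\|\le\frac{\cE_t}R+\nu\le\frac{2\cE_t}R .
\end{equation}
We bound $\|\theta_k\|$ from both sides in terms of $T=\bar\eta\sum_{t<k}\cE_t\ge\bar\eta k\epsilon_0$.

For good $x_i$, \eqref{eq:linear} gives $y_i\la g_0(x_i),\theta_t\ra\le z_{t,i}+B+1$. Also $za(z)\le Ba(z)+e^{-B}$ for every $z$, because $a(z)\le e^{-z}$. As $e^{-B}\le\cE_t$, we get
\[
\la\theta_t,\theta_{t+1}-\theta_t\ra\le(2B+4)\bar\eta\cE_t,\qquad\|\theta_{t+1}-\theta_t\|\le(\Lambda+2)\bar\eta\cE_t .
\]
Expanding $\|\theta_{t+1}\|^2$, using $\bar\eta\cE_t\le1$ and summing over $t$ gives
\begin{equation}\label{eq:upper}
\|\theta_k\|^2\le\big[4B+8+(\Lambda+2)^2\big]T\le5BT .
\end{equation}

For the lower bound let $\mu_i=\frac{\bar\eta}n\sum_{t<k}a_{t,i}$. Then $\sum_i\mu_i=T$ and $0\le\mu_i\le T/(n\epsilon_0)$. If $\mu_i\mu_j\ne0$, both inputs are good, so $4\la\psi(x_i),\psi(x_j)\ra$ is within $4\Lambda^2+1\le5B$ of $\bar\kappa(x_i,x_j)$ even when the pair is bad. Hence \eqref{eq:margin} gives
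\[
4\Big\|\sum_i\mu_iy_ig_0(x_i)\Big\|^2\ge4\Big\|\sum_i\mu_iy_i\psi(x_i)\Big\|^2\ge\Big(\gamma^2-\frac{\gamma^2}2-\frac{5B\nu}{\epsilon_0^2}\Big)T^2\ge\frac{\gamma^2T^2}4 .
\]
Summing \eqref{eq:update} over $t$, we obtain
\begin{equation}\label{eq:lower}
\|\theta_k\|\ge\gamma T/4-2T/R\ge\gamma T/5 .
\end{equation}
Together, \eqref{eq:upper} and \eqref{eq:lower} give $\|\theta_k\|\le25B/\gamma=R$ and $T\le5R/\gamma$, which proves \eqref{eq:claim}. By induction from $\theta_0=0$, there is a first index $k$ with $\cE_S(W^{(k)})\le2\epsilon_0$, and it satisfies \eqref{eq:claim}.

\smallskip\noindent\textbf{Step 3: generalization.}
Let $F_\theta(x)=f_0(x)+\la g_0(x),\theta\ra$ for good $x$, and $F_\theta(x)=0$ for bad $x$. Given the initialization, this class does not depend on the sample. It is affine in $\theta$ with slope of norm at most $\Lambda$, so its Rademacher complexity over $\|\theta\|\le R$ is at most $R\Lambda/\sqrt n$. The function $a$ is $1$-Lipschitz with values in $[0,1]$. By the Rademacher bound and the contraction lemma \citep[Theorem 3.3 and Lemma 5.7]{mohri2018}, with probability at least $1-\delta/2$, for all $\|\theta\|\le R$,
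\[
\EE_\cD\,a(yF_\theta(x))\le\frac1n\sum_ia(y_iF_\theta(x_i))+\frac{2R\Lambda}{\sqrt n}+\sqrt{\frac{\log(2/\delta)}{2n}} .
\]
The last two terms are each at most $\epsilon_0$ when $C_2$ is large. Take $\theta=\theta_k$. By \eqref{eq:linear} and $a(z-1)\le e\,a(z)$, the first term is at most $e\,\cE_S(W^{(k)})+\nu\le(2e+1)\epsilon_0$. Finally, $yf_\theta(x)\le0$ implies $yF_\theta(x)\le1$ whether $x$ is good or bad, and $a(1)>1/4$. So the test error is at most $4(2e+3)\epsilon_0\le\epsilon$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rf}}
\begin{proof}
For $\mu_i\ge0$, Assumption~\ref{as:rf} and Cauchy--Schwarz give
\[
\gamma_0^2\Big(\sum_i\mu_i\Big)^2\le\EE_u\Big(\sum_i\mu_iy_i\sigma(u^\top x_i)\Big)^2=\sum_{i,j}\mu_i\mu_jy_iy_j\kappa^{(1)}(x_i,x_j).
\]
We have $\sigma(z)=(z+|z|)/2$, and $\EE[U(x)|U(x')|]=0$ by symmetry. Hence $4\kappa^{(l+1)}-\kappa^{(l)}$ equals $\EE[|U(x)||U(x')|]$, a positive semidefinite kernel. It follows that $\bar\kappa\succeq2^{3-L}\kappa^{(1)}$, so the sample has margin $\gamma=2^{-L/2}\gamma_0$. Apply Theorem~\ref{thm:main}.
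\end{proof}

\subsection{Proof of Corollary~\ref{cor:ck}}
\begin{proof}
In the Hilbert space of $\kappa^{(L-1)}$ we have $\gamma_0\sum_i\mu_i\le\la f^*,\sum_i\mu_iy_i\kappa^{(L-1)}(x_i,\cdot)\ra$. By Cauchy--Schwarz the sample has margin $\gamma=2^{(L-1)/2}\gamma_0$, and $\gamma\le1$ because $\bar\kappa(x,x)=1$. Apply Theorem~\ref{thm:main}. The factor $2^{(L-1)/2}$ absorbs all powers of $L$.
\end{proof}

\section{Conclusions and Future Work}

The theorem of Cao and Gu follows from one perturbation identity, the perceptron argument and standard concentration. The identity uses only that the network has no cycles, so it may also shorten the analysis of architectures with skip connections. We did not optimize the powers of $L$. It would be interesting to reach the best known ones with an argument of similar length.

\appendix

\section{Linear System Representation for Deep ReLU Networks}\label{app:rep}

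Fix a unit vector $x$. To the hidden units add one input node (layer $0$) and one output node (layer $L+1$). List all $N=2+\sum_{l=1}^Lm_l$ nodes in order of their layers, and let $\ein,\eout\in\RR^N$ be the first and last basis vectors. Let $A$ be the strictly lower triangular $N\times N$ matrix whose only nonzero blocks, in positions $(l,l-1)$, are
\[
A_1=W_1^\top x,\qquad A_l=W_l^\top\quad(2\le l\le L),\qquad A_{L+1}=v^\top/\sqrt{m_L}.
\]
Let $\Sigma$ be the diagonal matrix of gates, with gate $1$ at the two added nodes. The forward and backward passes are the unique solutions of
\[
h=\ein+A\Sigma h,\qquad b=\eout+A^\top\Sigma b .
\]
At a hidden unit $j$, the entry $h_j$ is the pre-activation and $\Sigma_{jj}=\mathbf 1\{h_j>0\}$.

A superscript $0$ marks values at initialization. The blocks $A^0_1,\dots,A^0_L$ are independent, $A_l^0$ has i.i.d.\ $N(0,2/m_l)$ entries, and $\|A-A^0\|_2\le\|\theta\|/\sqrt{m_L}$.

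The $l$-th matrix of $g_\theta(x)$ is $x^{[l-1]}(\Sigma b)_l^\top$. This is block $(l-1,l)$ of the rank-one matrix $G=(\Sigma h)(\Sigma b)^\top$, multiplied by the unit vector $x$ when $l=1$. Therefore
\begin{equation}\label{eq:rankone}
\|g_0(x)\|\le\|G^0\|,\qquad\|g_\theta(x)-g_0(x)\|\le\|G-G^0\| .
\end{equation}

Finally, collect all products of consecutive layers at initialization in the finite sum
\[
Q=A^0+A^0\Sigma^0A^0+A^0\Sigma^0A^0\Sigma^0A^0+\cdots .
\]
Its nonzero blocks are $Q_{lk}=A^0_l\Sigma^0_{l-1}A^0_{l-1}\cdots\Sigma^0_{k+1}A^0_{k+1}$ for $l>k$. From the series,
\[
(I-A^0\Sigma^0)^{-1}=I+Q\Sigma^0,\qquad(I+Q\Sigma^0)A^0=Q,\qquad h^0=\ein+Q\ein .
\]
Replacing $A^0$ by its transpose replaces $Q$ by $Q^\top$. In particular, $b^0=\eout+Q^\top\eout$.

\section{Proof of Lemmas in Section~\ref{sec:proof}}\label{app:main}

We use two standard inequalities \citep[Theorems 2.8.1 and 2.6.2]{vershynin2018}. Let $w_1,\dots,w_k$ be i.i.d.\ $N(0,2I/k)$ vectors, $X$ a real function and $p,p'$ fixed vectors. If $|X(w)|\le|w^\top p|\,|w^\top p'|$, Bernstein's inequality gives
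\begin{equation}\label{eq:bern}
\PP\Big[\Big|\sum_jX(w_j)-k\,\EE X(w_1)\Big|>u\|p\|\|p'\|\Big]\le2e^{-cku^2}\qquad(0<u\le1).
\end{equation}
If $k=m_L$ and $|X(w)|\le|w^\top p|$, then since $\sum_jv_j=0$, Hoeffding's inequality gives
\begin{equation}\label{eq:hoef}
\PP\Big[\Big|\sum_jv_jX(w_j)\Big|>t\|p\|\Big]\le2e^{-ct^2}\qquad(t>0).
\end{equation}
We always apply them to one layer, conditionally on the earlier layers.

\subsection{Proof of Lemma~\ref{lem:init}}
\begin{proof}
(i) For standard Gaussians $U,U'$ with correlation $t$, let $\phi(t)=2\EE[\sigma(U)\sigma(U')]$. Then $\phi(t)=[\sqrt{1-t^2}+t(\pi-\arccos t)]/\pi$ \citep{cho2009}, so $\phi(1)=1$ and $0\le\phi'\le1$. By homogeneity, $\bar\kappa(x,x')$ is the $(L-1)$-fold iterate of $\phi$ at $\la x,x'\ra$.

Let $r_l=\|x^{[l]}\|\|x'^{[l]}\|$, let $t_l$ be the cosine of the angle between these two vectors, and let $u=\xi/(C'L)$ with $C'$ a large constant. By \eqref{eq:bern}, outside an event of probability $CLe^{-cmu^2}$,
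\[
|r_lt_l-r_{l-1}\phi(t_{l-1})|\le ur_{l-1}\qquad\text{for all }l,
\]
and the same holds for the pairs $(x,x)$ and $(x',x')$. The latter two show that each squared norm, and hence $r_l$, changes by a factor in $[1-u,1+u]$ per layer. This gives the norm bounds and $r_{L-1}=1+O(Lu)$. It also gives $|t_l-\phi(t_{l-1})|\le2u$. Since $\phi$ is $1$-Lipschitz, $|t_{L-1}-\bar\kappa(x,x')|\le2Lu$.

Given the earlier layers, the gates of layer $L$ at one input are independent fair coins. So $\omega(x)$ and $\omega(x')$ are within $u$ of $1/2$, except with probability $4e^{-2mu^2}$. Hence $4\omega(x)\omega(x')r_{L-1}t_{L-1}=\bar\kappa(x,x')+O(Lu)$, as required.

(ii) Apply \eqref{eq:hoef} with $X(w)=\sigma(w^\top x^{[L-1]})$.

(iii) The $l$-th matrix of $g_\theta(x)$ has norm at most $\prod_{r\ne l}\|A_r\|_2$, and $\|A_{L+1}\|_2=1$. So we may take $Z(x)=\sqrt L\prod_{r=1}^L(1+\|A_r^0\|_2)$. The factors are independent. Their second moments are bounded, because a $k\times k'$ standard Gaussian matrix has expected squared spectral norm at most $C(k+k')$ \citep[Theorem 4.4.5]{vershynin2018}.
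\end{proof}

\subsection{Proof of Lemma~\ref{lem:linear}}

All the randomness is in the next lemma, which concerns only the unperturbed network.

\begin{lemma}\label{lem:Q}
There are a constant $c_0\in(0,1/2]$ and $\lambda=CL^4\ge1$ with the following property. Let $\rho\in(0,1]$ and $\alpha=c_0\rho^2/(L^3\log(2L/\rho))$, and suppose that $s=\lfloor\alpha N\rfloor\ge1$. With probability at least $1-CL^3e^{-c\alpha m}$:
\begin{enumerate}[label=(\roman*)]
\item every submatrix of $Q$ with at most $s$ rows and at most $s$ columns has spectral norm at most $\rho$;
\item $\|Q\|_2\le\lambda$, and hence $\|h^0\|,\|b^0\|\le2\lambda$;
\item $\|h^0_J\|\ge\alpha^{3/2}/32$ for every set $J$ of $s$ hidden units.
\end{enumerate}
\end{lemma}

The second lemma is deterministic. Its gates are prescribed and need not be those of the perturbed network.

\begin{lemma}\label{lem:pert}
Suppose that (i) and (ii) hold with $\rho\le1/2$, and that $\|A-A^0\|_2\le\tau\le\rho/(12\lambda^2)$. Let $\Sigma'$ be $\Sigma^0$ with the gates switched on a set $J$ of at most $s$ hidden units, and let $z$ solve $z=\ein+A\Sigma'z$. Then
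\[
\|z\|\le4\lambda,\qquad\|\Sigma'z-\Sigma^0h^0\|\le5\lambda\rho,\qquad\|(z-h^0)_J\|\le\tfrac12\|z_J\|+8\lambda^2\tau .
\]
The same holds with $A^\top,\eout,b^0$ in place of $A,\ein,h^0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Take $\rho=1/(30\lambda^2R)$ and $\tau=R/\sqrt{m_L}$. Then $1/\alpha\le(2L)^CR^2\log R$. If $\Lambda$ is a large enough power of $2L$, the assumption on $m$ ensures that $s\ge1$, that Lemma~\ref{lem:Q} fails with probability at most $e^{-R^2}$, and that
\begin{equation}\label{eq:tau}
16\lambda^2\tau<\alpha^{3/2}/32 .
\end{equation}
Since $\alpha\le\rho$, this also gives $\tau\le\rho/(12\lambda^2)$. Assume (i)--(iii) and let $\|\theta\|\le R$.

We claim that $\Sigma$ and $\Sigma^0$ differ at fewer than $s$ units. Otherwise, let $J$ consist of the \emph{first} $s$ units at which they differ, and apply Lemma~\ref{lem:pert} to $J$. The matrices $\Sigma'$ and $\Sigma$ agree up to the last unit of $J$, and $A$ is strictly lower triangular, so $z_J=h_J$. For $j\in J$, exactly one of $h_j,h^0_j$ is positive, so $|h_j-h^0_j|=|h_j|+|h^0_j|$. Therefore
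\[
\max\{\|h_J\|,\|h^0_J\|\}\le\|(h-h^0)_J\|\le\tfrac12\|h_J\|+8\lambda^2\tau .
\]
This forces $\|h_J^0\|\le16\lambda^2\tau$, which contradicts (iii) and \eqref{eq:tau}.

By the claim, Lemma~\ref{lem:pert} applies with $\Sigma'=\Sigma$ to both $h$ and $b$. Thus
\[
\|G-G^0\|\le\|\Sigma h-\Sigma^0h^0\|\,\|b\|+\|h^0\|\,\|\Sigma b-\Sigma^0b^0\|\le30\lambda^2\rho=1/R,
\]
and $\|G^0\|\le4\lambda^2\le\Lambda$. By \eqref{eq:rankone}, these give the first two bounds in \eqref{eq:linear}.

Along the segment $t\theta$, $0\le t\le1$, every pre-activation is continuous and piecewise polynomial in $t$. So the gates are locally constant outside a finite set of $t$, and there $\frac{d}{dt}f_{t\theta}(x)=\la g_{t\theta}(x),\theta\ra$. Integrating the second bound gives the third.
\end{proof}

\section{Proof of Lemmas in Appendix~\ref{app:main}}

\subsection{Proof of Lemma~\ref{lem:Q}}
\begin{proof}
Put $u=\rho/(4L)$. We have $\alpha N/2\le s\le\alpha N$ and $M\le N\le CLm$. In particular, $s\le mu^2$ if $c_0$ is small.

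(i) Fix layers $l>k$ and unit vectors $p,q$ on these layers, each with at most $s$ nonzero entries. We first show that
\begin{equation}\label{eq:block}
\PP\big[|p^\top Q_{lk}\,q|>u\big]\le CLe^{-cmu^2}.
\end{equation}
Let $q_k=q$ and $q_r=\Sigma_r^0A_r^0q_{r-1}$ for $k<r\le L$. Then $\|q_r\|^2$ is the sum of $(w^\top q_{r-1})^2$ over the rows $w$ of $A_r^0$ whose gate is open. At most one of $w$ and $-w$ opens the gate, so the conditional mean of $\|q_r\|^2$ is at most $\|q_{r-1}\|^2$. By \eqref{eq:bern}, $\|q_r\|^2\le(1+u)^L\le2$ for all $r$, except with probability $2Le^{-cmu^2}$. It remains to treat the last factor.
\begin{itemize}
\item If $l\le L$, then $p^\top Q_{lk}q=p^\top A_l^0q_{l-1}$ is conditionally $N(0,2\|q_{l-1}\|^2/m_l)$.
\item If $l=L+1$ and $k<L$, then $|p^\top Q_{lk}q|=|v^\top\Sigma_L^0A_L^0q_{L-1}|/\sqrt{m_L}$. Apply \eqref{eq:hoef} with $t=u\sqrt{m_L/2}$.
\item If $l=L+1$ and $k=L$, then $|p^\top Q_{lk}q|=|v^\top q|/\sqrt{m_L}\le\sqrt{s/m}\le u$.
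\end{itemize}
This proves \eqref{eq:block}.

Now let $p,q\in\RR^N$ be unit vectors with at most $s$ nonzero entries, and split them by layer. The norms of the pieces of each vector sum to at most $\sqrt{L+1}$ over any $L+1$ layers. So \eqref{eq:block} gives $|p^\top Qq|\le(L+1)u\le\rho/2$, except with probability $CL^3e^{-cmu^2}$.

The unit sphere of $\RR^s$ has a $1/4$-net of size at most $9^s$, and the spectral norm of an $s\times s$ matrix is at most twice the maximum of its bilinear form over this net \citep[Sections 4.2 and 4.4]{vershynin2018}. It therefore suffices to take a union bound over
\[
\binom Ns^2\,9^{2s}\le\exp\big(2\alpha N\log(18e/\alpha)\big)\le\exp\big(Cc_0\log(1/c_0)\,mu^2\big)
\]
pairs. For small $c_0$, the failure probability is still at most $CL^3e^{-cmu^2}\le CL^3e^{-c\alpha m}$.

(ii) Apply (i) with $\rho=1$, which only increases $\alpha$ and $s$. Split the $N$ nodes into at most $CL^4$ groups, each no larger than this new value of $s$. Every resulting block of $Q$ has spectral norm at most $1$, so $\|Q\|_2$ is at most the number of groups.

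(iii) Let $\beta=\alpha/(16\sqrt M)$. Call a hidden unit $j$ of layer $l$ \emph{small} if, at initialization, $|h_j^0|\le\beta$ and $\|x^{[l-1]}\|\ge1/2$. Given the weights of all earlier units, $h_j^0$ is $N(0,2\|x^{[l-1]}\|^2/m_l)$, so $j$ is small with conditional probability at most $2\beta\sqrt M=\alpha/8$. The number of small units is thus dominated by a binomial variable with mean $\alpha N/8\le s/4$. By Chernoff's bound it is at most $s/2$, except with probability $e^{-s/12}$. By Lemma~\ref{lem:init}(i), all the norms $\|x^{[l]}\|$ are at least $1/2$, except with probability $CLe^{-cm/L^2}$. Then every set $J$ of $s$ hidden units has $\|h_J^0\|\ge\beta\sqrt{s/2}\ge\alpha^{3/2}/32$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pert}}
\begin{proof}
Subtracting the equations for $z$ and $h^0$ gives
\[
(I-A^0\Sigma^0)(z-h^0)=A^0(\Sigma'-\Sigma^0)z+(A-A^0)\Sigma'z,
\]
that is,
\begin{equation}\label{eq:identity}
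z-h^0=Q(\Sigma'-\Sigma^0)z+(I+Q\Sigma^0)(A-A^0)\Sigma'z .
\end{equation}
The last term has norm at most $r=2\lambda\tau\|z\|$. The vector $(\Sigma'-\Sigma^0)z$ is supported on $J$ and has norm $\|z_J\|$. Reading \eqref{eq:identity} first on $J$ and then on all coordinates, (i) and (ii) give
\[
\|(z-h^0)_J\|\le\tfrac12\|z_J\|+r,\qquad\|z-h^0\|\le\lambda\|z_J\|+r .
\]
Since $h^0_J$ is a $|J|\times1$ submatrix of $Q$, we have $\|h_J^0\|\le\rho$. The first inequality then gives $\|z_J\|\le2\rho+2r$, and the second gives
\[
\|z-h^0\|\le2\lambda\rho+3\lambda r\le2\lambda\rho+\tfrac\rho2\|z\| .
\]
As $\|h^0\|\le2\lambda$ and $\rho\le1/2$, it follows that $\|z\|\le4\lambda$. Hence $r\le8\lambda^2\tau$ and $\|z-h^0\|\le4\lambda\rho$. Finally,
\[
\|\Sigma'z-\Sigma^0h^0\|\le\|z-h^0\|+\|h^0_J\|\le5\lambda\rho .
\]
Conditions (i) and (ii) are unchanged by transposing $Q$, so the same proof covers the backward pass.
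\end{proof}

\end{document}
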